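\documentclass{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textnormal{(\alph*)}}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cP}{\mathcal P}
\newcommand{\oP}{\overline{\mathcal P}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\sM}{\mathscr M}
\newcommand{\sC}{\mathscr C}
\newcommand{\sd}{\mathsf d}
\newcommand{\se}{\mathsf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\Gr}{\mathsf{Gr}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
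\DeclareMathOperator{\dist}{dist}

\title{Pyramids and the Complexity of their Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gromov's pyramids are limit objects for sequences of metric measure spaces of unbounded dimension. Gigli, Suzuki and Vincini showed that each pyramid is represented by an extended metric measure space (emm-space), that the representative is unique for concentrated pyramids, and that the Gaussian pyramid has at least two.

We prove a dichotomy for all pyramids. If the $1$-Lipschitz functions with values in $[0,1]$ form a compact subset of $L^2$ on some representative, then the representative is unique. Otherwise, isomorphism of countable graphs reduces continuously to isomorphism of representatives. In this case there are continuum many representatives that all dominate one another, and the isomorphism relation is not Borel.

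The lower bound is optimal: for the pyramid of the infinite-dimensional cube with the supremum distance, isomorphism of representatives is Borel bireducible with graph isomorphism. For the pyramid of the Wiener space it is strictly more complex, and is Borel bireducible with isomorphism of arbitrary emm-spaces.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

\paragraph{Pyramids.}
By an \emph{mm-space} we mean a complete separable metric space carrying a Borel probability measure. We write $Y\prec X$ when the support of $X$ admits a measure-preserving $1$-Lipschitz map to $Y$. The set $\mathcal X$ of isomorphism classes of mm-spaces is metrised by the box distance $\square$. A \emph{pyramid} is a non-empty $\square$-closed subset of $\mathcal X$ which is downward closed and directed for $\prec$. Pyramids compactify $\mathcal X$ in the concentration topology, see \cite{Gro99,Shi16}.

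\paragraph{Extended metric measure spaces.}
An \emph{emm-space} \cite{AGS14} is a Polish space $X$ with a Borel probability measure and a complete, lower semicontinuous distance $\sd_X$ with values in $[0,\infty]$, whose topology refines the given one. For emm-spaces, $Y\prec X$ means that some measure-preserving map $X\to Y$, called a \emph{domination}, is $1$-Lipschitz on a set of full measure. If such a map is isometric on a set of full measure, it is an \emph{isomorphism} and we write $X\cong Y$. This is an equivalence relation \cite[Proposition~2.9]{SY26}. Put
\[
\cP_X:=\{Y\in\mathcal X: Y\prec X\},\qquad \oP_X:=\text{the $\square$-closure of }\cP_X .
\]
The set $\oP_X$ is a pyramid, and we call $X$ a \emph{representative} of it.

The representation theorem of Gigli, Suzuki and Vincini \cite[Theorem~1.1]{GSV26} has three parts. Every pyramid has a representative. A concentrated pyramid has only one up to isomorphism; here $\oP_X$ is \emph{concentrated} if the $1$-Lipschitz functions on $X$ modulo constants form a compact set for convergence in measure. Finally, the pyramid of the infinite Gaussian product has two non-isomorphic representatives. Which pyramids have a unique representative is left open in \cite[Example~3.29]{GSV26}. We study a broader question, which measures the information lost in passing from a space to its pyramid:
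\begin{equation}\tag{Q}\label{Q}
\text{how many representatives does a pyramid have, and how hard is it to classify them?}
\end{equation}

\paragraph{Borel reducibility.}
Let $\sM$ be the Polish space of Borel probability measures on $\R^\N$, and let $X_\mu:=(\R^\N,\ell_\infty,\mu)$ with the product topology. Every emm-space is isomorphic to some $X_\mu$ \cite[Section~3.2]{GSV26}, so we regard $\sM$ as the space of all emm-spaces. The representatives of a pyramid $\cP$ form a $G_\delta$ subset $\sM(\cP)$ of $\sM$ (Section~\ref{ss:gen}). We denote isomorphism on $\sM$ and on $\sM(\cP)$ by $\cong_{\sM}$ and $\cong_{\cP}$.

For equivalence relations $E,F$ on Polish spaces, $E\le_B F$ means that there is a Borel map $\varphi$ with $xEy\iff\varphi(x)F\varphi(y)$. We write $E\sim_B F$ if also $F\le_B E$. Our benchmark is isomorphism $\cong_{\Gr}$ on the Cantor space $\Gr$ of simple graphs on a fixed countably infinite vertex set. This relation is not Borel, and isomorphism of countable structures in any countable language reduces to it \cite{FS89}.

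\subsection{Overview of our main results}

We answer \eqref{Q} by showing that either $\cong_\cP$ has a single class, or
\begin{equation}\label{e:bounds}
\cong_{\Gr}\ \ \le_B\ \ \cong_{\cP}\ \ \le_B\ \ \cong_{\sM},
\end{equation}
and that both ends of \eqref{e:bounds} are attained. The second inequality is trivial. The main point is that the first needs no information on $\cP$ other than the failure of a compactness property.

The proof turns a non-compact sequence of observables into independent noise, which can be added to a representative without changing its pyramid. We record a graph in the covariances of the new coordinates. We then show that every isomorphism acts on these coordinates, fibre by fibre, as a signed permutation followed by a translation. To prove optimality, we attach a canonical locally compact set of observables to each space dominated by the cube.

\subsection{Main results}

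\paragraph{The dichotomy.}
Let $\Lip_1(X)\subset L^0(X)$ consist of the classes of functions that are $1$-Lipschitz on a set of full measure, and set
\[
\cB(X):=\{f\in\Lip_1(X):0\le f\le1\}\subset L^2(X).
\]
We call a pyramid \emph{tame} if $\cB(X)$ is compact for one, equivalently every, representative $X$ (Lemma~\ref{l:tame}), and \emph{wild} otherwise. Concentrated pyramids are tame. Two points at infinite distance give a tame pyramid that is not concentrated.

\begin{theorem}[Dichotomy for representatives]\label{t:1}
Let $\cP$ be a pyramid and let $X$ be a representative of $\cP$.
\begin{itemize}
\item \textnormal{(Proposition~\ref{p:tame})} If $\cP$ is tame, then every representative of $\cP$ is isomorphic to $X$, and $\cP=\cP_X$.
\item \textnormal{(Theorem~\ref{t:wild})} If $\cP$ is wild, then there is a continuous map $\Gr\ni G\mapsto X_G\in\sM(\cP)$ such that, for all $G,H\in\Gr$,
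\[
X_G\prec X_H,\qquad\text{and}\qquad X_G\cong X_H\iff G\cong H .
\]
Given $\eps>0$, one can moreover arrange that each $X_G$ has a domination $\pi:X_G\to X$ with $\sd_{X_G}\le\max\{\pi^*\sd_X,\eps\}$ on a set of full measure.
\end{itemize}
\end{theorem}

The first statement is a small extension of the uniqueness theorem of \cite{GSV26} and is proved by the same method. The second replaces a single pair of examples by a non-classification theorem for every remaining pyramid.

\paragraph{Optimality.}
Let $\gamma$ be the standard Gaussian measure on $\R$, and consider
\[
Q:=([0,1]^\N,\ell_\infty,\mathsf{Leb}^{\otimes\N}),\qquad \Gamma^\infty:=(\R^\N,\ell_2,\gamma^{\otimes\N}).
\]
The pyramid of $\Gamma^\infty$ is that of the abstract Wiener space \cite[Corollary~3.34]{GSV26}.

\begin{theorem}[Both bounds are attained]\label{t:2}
\leavevmode
\begin{itemize}
\item \textnormal{(Theorem~\ref{t:cube})} If $\cP=\oP_Q$, or more generally if $\cP\subset\oP_Q$ is wild, then $\cong_\cP\ \sim_B\ \cong_\Gr$.
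\item \textnormal{(Theorem~\ref{t:gauss})} If $\cP=\oP_{\Gamma^\infty}$, then $\cong_\cP\ \sim_B\ \cong_\sM$, and $\cong_\cP$ is not Borel reducible to $\cong_\Gr$.
\end{itemize}
\end{theorem}

\subsection{Some applications}

\paragraph{Counting representatives.}
Since $\cong_\Gr$ has continuum many classes and is not Borel, Theorem~\ref{t:1} gives the following.

\begin{corollary}\label{c:count}
Up to isomorphism, a pyramid $\cP$ has either one or $2^{\aleph_0}$ representatives. The following are equivalent:
\begin{itemize}
\item $\cP$ is tame;
\item $\cP$ has fewer than $2^{\aleph_0}$ representatives up to isomorphism;
\item the relation $\cong_\cP$ is Borel;
\item any two representatives of $\cP$ that dominate each other are isomorphic.
\end{itemize}
\end{corollary}

\paragraph{No reconstruction theorem.}
An mm-space is determined by the law of the distance matrix of an i.i.d.\ sample \cite{Gro99,Ver04}. By Corollary~\ref{c:count}, no Borel invariant with values in a Polish space can classify emm-spaces, even within a single wild pyramid.

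\paragraph{Examples.}
If $\cB(X)$ contains a non-degenerate i.i.d.\ sequence, then $\oP_X$ is wild. This covers $Q$, the Wiener space, all infinite $\ell_p$-powers of a non-trivial mm-space, and the largest pyramid $\mathcal X$. It also covers the Poisson configuration space, on which such a sequence is exhibited in the proof of \cite[Proposition~6.5]{GSV26}.

\subsection{Further remarks}

\paragraph{Related work and sources of the methods.}
The closest work is \cite{GSV26}, which builds on the inverse limits of Suzuki and Yokota \cite{SY26}. Miyamoto \cite[Theorem~1.6]{Miy26} characterised the pyramids having a representative that is separable for its extended distance.

The noise in Section~\ref{ss:noise} comes from the limit random measure in Aldous' subsequence principle \cite{Ald77}. Section~\ref{ss:rigid} is inspired by the rigidity of $\ell_\infty$-summands of Banach spaces \cite{AE72}. Theorem~\ref{t:2} relies on three substantial earlier results: Austin's junta theorem \cite{Aus16}, Malicki's classification of locally compact metric structures \cite{Mal24}, and the Kechris--Sofronidis theorem on measure equivalence \cite{KS01}. Each is stated where it is used. Encoding an operator by four subspaces, as in Section~\ref{ss:coding}, is a classical device associated with Gelfand and Ponomarev.

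\paragraph{Scope.}
We do not determine the exact position of $\cong_\cP$ in \eqref{e:bounds} for every wild pyramid. Our representatives are built with supremum distances, and we make no claim about representatives subject to extra conditions such as a quadratic Cheeger energy.

\section{Preliminaries}

\subsection{Spaces generated by random variables}\label{ss:gen}

For a finite or countable family $F=(f_i)_{i\in I}$ of real random variables, let
\[
[F]:=(\R^I,\ell_\infty,\text{law of }F).
\]
We identify $f_i$ with the $i$-th coordinate on $[F]$. A \emph{cylinder observable} is a function $\phi(f_{i_1},\dots,f_{i_n})$ with $\phi$ $1$-Lipschitz on $(\R^n,\ell_\infty)$. Note that $\Lip_1(X)$ is closed in $L^0$. Thus $\cB(X)$ is closed, bounded and convex in $L^2$, hence weakly compact.

We use three standard facts on the box distance \cite[Chapter~4]{Shi16}, \cite{Loh13}. Weak convergence of measures on a fixed complete separable metric space implies $\square$-convergence. Every $\square$-convergent sequence can be realised in this way by isometric embeddings. Every mm-space $Y$ is a $\square$-limit of spaces $[F]$ with $F\subset\Lip_1(Y)$ finite.

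The next lemma is essentially contained in \cite[Section~3]{GSV26}.

\begin{lemma}\label{l:basic}
Let $F$ be as above and let $X$ be an emm-space.
\begin{enumerate}
\item Cylinder observables are $L^0$-dense in $\Lip_1([F])$.
\item If $F'$ is a countable family in $\Lip_1(X)$, then $[F']\prec X$. If $X=[F]$ and each member of $F$ lies in the $L^0$-closure of $F'$, then $[F']\cong X$.
\item $\oP_{[F]}\subset\oP_X$ if and only if the law of each finite subfamily of $F$ is a weak limit of laws of tuples from $\Lip_1(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may take $I=\N$. Given $f\in\Lip_1([F])$, Lusin's theorem provides compact sets $K$, of measure arbitrarily close to $1$, on which $f$ is continuous and $1$-Lipschitz. The cylinder observables
\[
\phi_n(x):=\min_{y\in K}\Big(f(y)+\max_{i\le n}|x_i-y_i|\Big)
\]
increase with $n$ and are at most $f$ on $K$. If $x\in K$ and $y$ is a cluster point of the minimisers, then $\lim_n\phi_n(x)\ge f(y)+\ell_\infty(x,y)\ge f(x)$.

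(b) The map $F':X\to[F']$ is a domination. Under the further hypothesis, each coordinate of $X$ is an a.e.\ limit of members of $F'$. Hence $F'$ does not decrease distances on a set of full measure.

(c) Assume the inclusion and let $F_0\subset F$ be finite. Then $[F_0]$ is a $\square$-limit of mm-spaces $Y_n\prec X$. Embed these spaces in a common space so that the measures converge weakly. Extend the coordinates of $[F_0]$ to $1$-Lipschitz functions on that space, restrict them to $Y_n$ and pull them back to $X$. This gives the required tuples.

Conversely, assume the condition on laws. By (a), it passes to every finite tuple $F_1\subset\Lip_1([F])$, so $[F_1]\in\oP_X$. Such spaces are $\square$-dense in $\cP_{[F]}$.
\end{proof}

Fix $\nu\in\sM$. By (c), the condition $\oP_{X_\mu}\subset\oP_{X_\nu}$ is closed in $\mu$. By (a) and (c), the reverse inclusion says that for all $n,m$ some $n$-tuple of cylinder observables has, under $\mu$, a law at Prokhorov distance less than $1/m$ from the law of the first $n$ coordinates under $\nu$. This is a $G_\delta$ condition. Therefore $\sM(\cP)$ is $G_\delta$ for every pyramid $\cP$.

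\subsection{Tame pyramids}

\begin{lemma}\label{l:tame}
If $\oP_Y\subset\oP_X$ and $\cB(X)$ is compact, then $\cB(Y)$ is compact.
\end{lemma}

\begin{proof}
Suppose that $f_1,\dots,f_n\in\cB(Y)$ have pairwise $L^2$-distances greater than $\delta$. Apply Lemma~\ref{l:basic}(c) to this tuple and truncate. We obtain $n$ elements of $\cB(X)$ with the same property, so $n$ is bounded in terms of $\delta$.
\end{proof}

The following proof adapts that of \cite[Theorem~4.13]{GSV26}.

\begin{proposition}\label{p:tame}
Let $\cB(X)$ be compact and let $Y$ be an emm-space. If $\oP_Y\subset\oP_X$, then $Y\prec X$; in particular $\oP_X=\cP_X$. If $\oP_Y=\oP_X$, then $Y\cong X$.
\end{proposition}

\begin{proof}
Write $X=X_\mu$ and $Y=X_\nu$. For $R\in\N$, the set $\cB_R$ of $f\in\Lip_1(X)$ with $|f|\le R$ is compact, because $f+R$ is a sum of $2R$ elements of $\cB(X)$. Hence any sequence in $\Lip_1(X)$ with tight laws is precompact in $L^0$. By Lemma~\ref{l:basic}(c), there are $F^{(k)}\in\Lip_1(X)^\N$ whose laws tend to $\nu$. A diagonal subsequence converges to a domination $\pi:X\to Y$.

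If the pyramids are equal, Lemma~\ref{l:tame} and the first part also give a domination $\pi':Y\to X$. Composition with $\pi'\circ\pi$ is an isometric self-map of the compact space $\cB_R$, so it is onto. Thus every truncated coordinate of $X$ has the form $g\circ\pi$ with $g\in\Lip_1(Y)$. It follows that $\sd_X\le\pi^*\sd_Y$ on a set of full measure.
\end{proof}

\section{Representatives of wild pyramids}

Call a Borel subset $E$ of an emm-space $Y$ \emph{tame} if $\one_E\cB(Y)$ is precompact in $L^2$. Subsets and finite unions of tame sets are tame. So are countable unions, since the functions in $\cB(Y)$ are uniformly bounded. Hence there is a largest tame set modulo null sets. We call its complement the \emph{wild set} of $Y$. Isomorphisms map wild sets onto wild sets, modulo null sets.

Throughout this section, $X=X_\mu$ represents a wild pyramid $\cP$, and $\eps\in(0,1]$. We write $x=(x_k)_{k\in\N}$ for a point of $X$ and $N$ for the wild set of $X$, so that $\mu(N)>0$.

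\subsection{Adding independent noise}\label{ss:noise}

\begin{proposition}[Noise]\label{p:noise}
There are a Borel function $\chi:X\to[0,\eps]$ and a Borel family $(\kappa_x)_{x\in X}$ of probability measures on $\R$ with the following properties.
\begin{enumerate}
\item $\{\chi>0\}=N$ modulo null sets.
\item $\supp\kappa_x=[0,\chi(x)]$. If $\chi(x)>0$, neither endpoint is an atom of $\kappa_x$.
\item Let $x$ have law $\mu$ and, given $x$, let $(\xi_a)$ be a countable i.i.d.\ family with law $\kappa_x$. Then $[x,(\xi_a)]$ represents $\cP$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Limit kernels.}
For any sequence $(f_n)$ in $\cB(X)$, the laws of $(x,f_n(x))$ on $X\times[0,1]$ are tight. Passing to a subsequence and disintegrating the limit, we obtain a Borel family $(\nu_x)$ of probability measures on $[0,1]$ with
\begin{equation}\label{e:young}
\int g\,\phi(f_n)\,d\mu\longrightarrow\int g(x)\Big(\int\phi\,d\nu_x\Big)d\mu(x),\qquad g\in L^1(\mu),\ \phi\in C[0,1].
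\end{equation}
We call $\nu$ a \emph{limit kernel} and set $D(\nu):=\{x:\Var\nu_x>0\}$. Let $\bar f(x)$ be the mean of $\nu_x$. Then $f_n\rightharpoonup\bar f$ in $L^2$, and for every Borel set $E$,
\[
\|\one_E(f_n-\bar f)\|_2^2\longrightarrow\int_E\Var\nu_x\,d\mu .
\]
On a tame set the weak convergence is strong, so $D(\nu)\subset N$ modulo null sets. If $E$ is not tame, start from a sequence for which $(\one_Ef_n)$ has no convergent subsequence; the resulting kernel satisfies $\mu(E\cap D(\nu))>0$. By exhaustion, there are limit kernels $\nu^1,\nu^2,\dots$ with $\bigcup_l D(\nu^l)=N$ modulo null sets. Let $(f^l_n)_n$ be a sequence producing $\nu^l$.

\emph{Independent copies.}
Given $x$, let $s_{a,l,j}$ ($l,j\ge1$) be independent, with $s_{a,l,j}$ of law $\nu^l_x$. Consider the law of
\[
(x_1,\dots,x_m,f^{l_1}_{n_1},\dots,f^{l_k}_{n_k}),
\]
and let $n_k,\dots,n_1$ tend to infinity one after another. Testing against products of bounded continuous functions and using \eqref{e:young} at each step, we see that the iterated weak limit exists. It is the joint law of $x_1,\dots,x_m$ and of $k$ variables that are, given $x$, independent with laws $\nu_x^{l_1},\dots,\nu_x^{l_k}$. By Lemma~\ref{l:basic}(c), $\oP_{[x,s]}\subset\cP$.

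\emph{Making the support an interval.}
Let $\alpha_l(x)$ and $\beta_l(x)$ be the minimum and maximum of $\supp\nu^l_x$. Almost surely $\inf_m s_{a,l,m}=\alpha_l(x)$. Define
\[
\xi_a:=\frac\eps2\sum_{l,j\ge1}2^{-l-j}\Big(s_{a,l,j}-\inf_m s_{a,l,m}\Big),\qquad
\chi:=\frac\eps2\sum_{l\ge1}2^{-l}(\beta_l-\alpha_l).
\]
Then (a) holds. Given $x$, the $\xi_a$ are i.i.d.; let $\kappa_x$ be their law. They are $1$-Lipschitz functions of $s$, so $X\prec[x,(\xi_a)]\prec[x,s]$. This proves (c).

The support of $\kappa_x$ is the image of the compact set $\prod_{l,j}\supp\nu^l_x$ under the continuous map $(s_{l,j})\mapsto\frac\eps2\sum2^{-l-j}(s_{l,j}-\alpha_l)$. It lies in $[0,\chi(x)]$. The choice $s_{l,j}=\alpha_l+\delta_j(\beta_l-\alpha_l)$ with $\delta_j\in\{0,1\}$ gives the value $\chi(x)\sum_j2^{-j}\delta_j$, so the support is the whole interval. Finally, suppose $\alpha_l<\beta_l$. An endpoint is attained only if $s_{l,j}=\alpha_l$ for all $j$, or $s_{l,j}=\beta_l$ for all $j$. Both events are null.
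\end{proof}

From now on we take $N=\{\chi>0\}$.

\subsection{The space associated with a graph}

Let $V$ be the vertex set of our graphs and $[V]^2$ the set of its two-element subsets. We view $G\in\Gr$ as a subset of $[V]^2$. Put
\[
I:=\N\sqcup\N^2\sqcup V\sqcup[V]^2 .
\]
Let $\omega=(x,(\xi_i)_{i\in I},(\zeta_v)_{v\in V})$, where $x$ has law $\mu$ and, given $x$, all the \emph{noise variables} $\xi_i,\zeta_v$ are i.i.d.\ with law $\kappa_x$. Define $t=(t_i)_{i\in I}$ by
\begin{equation}\label{e:t}
\begin{aligned}
t_n&:=\xi_n, &\qquad t_{(k,n)}&:=\tfrac14\big(\xi_{(k,n)}+x_k\big),\\
t_v&:=\tfrac14(\xi_v+\zeta_v), & t_{\{v,v'\}}&:=\tfrac14\big(\xi_{\{v,v'\}}+\one_{\{v,v'\}\in G}\,(\zeta_v+\zeta_{v'})\big),
\end{aligned}
\end{equation}
and set $X_G:=[x,t]$. We write $p(\omega):=(x,t)$, $\sd$ for the supremum distance on $\R^\N\times\R^I$, and $\se_i$ for the unit vector of the coordinate $t_i$.

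The coordinates $t_{(k,n)}$ will prevent an isomorphism from confusing the noise with the geometry of $X$. They satisfy, almost surely,
\begin{equation}\label{e:anchor}
x_k=4\liminf_{n\to\infty}t_{(k,n)}\qquad\text{for all }k\in\N .
\end{equation}

\begin{lemma}\label{l:XG}
The map $G\mapsto X_G$ is continuous and takes values in $\sM(\cP)$. Moreover:
\begin{enumerate}
\item $X_G\prec X_H$ for all $G,H$, and $X_G\cong X_H$ if $G\cong H$;
\item the domination $\pi(x,t):=x$ satisfies $\sd\le\max\{\pi^*\sd_X,\eps\}$ on a set of full measure;
\item the wild set of $X_G$ is $\{x\in N\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We identify $\N\sqcup I$ with $\N$ once and for all. The law of finitely many coordinates depends on finitely many edges, which gives continuity.

Each $t_i$ is a cylinder observable of $[\omega]$, and $(x,(t_n)_{n\in\N})$ has the law of $\omega$ up to relabelling. Hence $X_G\prec[\omega]\prec X_G$. By Proposition~\ref{p:noise}(c), $X_G$ represents $\cP$, and the first part of (a) follows too. An isomorphism of graphs induces a permutation of $I$ that carries one law to the other. Statement (b) holds because the noise takes values in $[0,\eps]$.

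For (c), note that the noise vanishes on $\{x\notin N\}$. There, every cylinder observable of $X_G$ agrees with one of $X$. By Lemma~\ref{l:basic}(a), this set is tame. Now let $E\subset\{x\in N\}$ have positive measure. Approximating $\one_E$ by a function of $x$ and finitely many noise variables, we get
\[
\int_E(t_n-t_m)^2\longrightarrow2\int_E\Var\kappa_x>0\qquad(n\ne m,\ n,m\to\infty).
\]
As $t_n\in\cB(X_G)$, the set $E$ is not tame.
\end{proof}

\subsection{Rigidity of isomorphisms}\label{ss:rigid}

\paragraph{Noise segments.}
Let $x\in N$. If one noise variable runs through $[0,\chi(x)]$ while the rest of $\omega$ is fixed, then $p(\omega)$ runs through a segment of length at least $\chi(x)/4$. We call it a \emph{noise segment} of $\omega$. It has a direction $w$ with vanishing $x$-part and with $t$-part in $\{0,1\}^I$. For the variable $\xi_i$ we have $w=\se_i$.

Call a Borel set $D\subset\{x\in N\}\subset X_G$ \emph{full} if it has measure $\mu(N)$. Fubini's theorem and Proposition~\ref{p:noise}(b) give the following.
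\begin{equation}\label{e:fubini}
\parbox{0.85\textwidth}{If $D$ is full, then for a.e.\ $\omega$ with $x\in N$, the set $D$ is dense in every noise segment of $\omega$, and $p(\omega)$ is not an endpoint of any of them.}
\end{equation}
Say that $p\in D$ is \emph{free in $D$} if, for every $i\in I$, the closure of $\{s\in\R:p+s\se_i\in D\}$ contains an open interval of length $\chi(x(p))/4$ containing $0$. By \eqref{e:fubini}, the free points of a full set contain an analytic set of measure $\mu(N)$. They therefore contain a full set.

\begin{proposition}[Rigidity]\label{p:rigid}
Suppose that $X_G\cong X_H$. Then for $\mu$-a.e.\ $x\in N$ there are $x'\in N$, a permutation $\sigma$ of $I$, signs $\eta_i\in\{\pm1\}$ and numbers $c_i$ with the following property. The conditional law of $(\eta_it_i+c_i)_{i\in I}$ in $X_G$ given $x$ equals the conditional law of $(t_{\sigma(i)})_{i\in I}$ in $X_H$ given $x'$.
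\end{proposition}

\begin{proof}
By Lemma~\ref{l:XG}(c), an isomorphism restricts to a measure-preserving Borel isometric bijection $\Phi:A\to A'$ between full sets of $X_G$ and $X_H$. We may assume that \eqref{e:anchor} holds on both. By completeness, $\Phi$ extends to an isometric bijection $S\to S'$ between their $\sd$-closures. Identity \eqref{e:anchor} persists on $S$ and $S'$. Put $g_j:=t_j\circ\Phi$ for $j\in I$.

Choose full sets $A_2\subset A_1\subset A$ as follows. For $p\in A_1$, the point $p$ is free in $A$ and $\Phi p$ is free in $A'$. For $p\in A_2$, the point $p$ is free in $A_1$ and $\Phi p$ is free in $\Phi(A_1)$. For $p\in A_2$ set
\[
r=r(p):=\tfrac1{20}\min\{\chi(x(p)),\chi(x(\Phi p))\}>0 .
\]
For each $i$ there is an open interval $J_i\subset(-r,r)$, containing $0$ and one of $(0,r)$ and $(-r,0)$, such that $p+s\se_i\in S$ for $s\in J_i$.

\medskip\noindent
\emph{Step 1: coordinate segments go to coordinate segments.}
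Fix $p\in A_2$ and $i,j\in I$. Since $\Phi p$ is free in $\Phi(A_1)$, there are $q\in A_1$ and $\rho$ with $|\rho|>2r$ and $\Phi q=\Phi p+\rho\se_j$. Choose $\delta>0$ such that $|\rho|>2(r+\delta)$ and $q+u\se_i\in S$ for $|u|<\delta$. If $y,z\in S$ satisfy $\sd(y,p)<r$ and $\sd(z,q)<\delta$, then the coordinate $t_j$ realises the distance between $\Phi y$ and $\Phi z$. Hence
\begin{equation}\label{e:facet}
\sd(y,z)=\sgn(\rho)\big(g_j(z)-g_j(y)\big).
\end{equation}
Let $b:=t_i(q)-t_i(p)$, and let $a$ be the supremum of the absolute differences between $p$ and $q$ in all other coordinates. With $\varphi(s):=\max\{a,|s-b|\}$ we have
\[
\sd(p+s\se_i,q+u\se_i)=\varphi(s-u).
\]
By \eqref{e:facet}, for each $|u|<\delta$ the difference $\varphi(s-u)-\varphi(s)$ does not depend on $s\in J_i$. So the right derivative of $\varphi$ is constant on $J_i$, and $\varphi$ is affine there. Using \eqref{e:facet} again,
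\begin{equation}\label{e:matrix}
g_j(p+s\se_i)=g_j(p)+M_{ji}\,s\qquad(s\in J_i),\qquad\text{with }M_{ji}\in\{0,\pm1\}.
\end{equation}
If $M_{ji}\ne0$, then $\varphi\ge a$ is affine and non-constant around $0$, so $|b|>a$. Thus $\sd(y,q)=\sgn(b)(t_i(q)-t_i(y))$ for all $y$ that are $\sd$-close to $p$. By \eqref{e:facet}, $g_j-M_{ji}t_i$ is then constant on a neighbourhood of $p$ in $S$.

It follows that $M_{ji}\ne0$ for at most one $j$. Indeed, otherwise some $t_j\pm t_{j'}$ with $j\ne j'$ would be constant near $\Phi p$ in $S'$, although $\Phi p+s\se_j\in S'$ for small $s$. There is also at least one such $j$, because $\Phi$ is injective and $t$ determines $x$ on $S'$. Denote it by $\sigma(i)$ and put $\eta_i:=M_{\sigma(i)i}$. Changing one coordinate of $t$ does not affect the right-hand side of \eqref{e:anchor}. Therefore
\begin{equation}\label{e:segment}
\Phi(p+s\se_i)=\Phi p+\eta_is\,\se_{\sigma(i)}\qquad(s\in J_i).
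\end{equation}
The same argument applies to $\Phi^{-1}$ at $\Phi p$, so $\sigma$ is a permutation of $I$.

\medskip\noindent
\emph{Step 2: a formula on a ball whose radius is independent of $i$.}
Let $y\in S$ with $\sd(y,p)<r/2$, and let $i\in I$. Choose $s\in J_i$ with $|s|>2\sd(y,p)$. Then
\begin{align*}
\sd(y,p+s\se_i)&=|s|-\sgn(s)\big(t_i(y)-t_i(p)\big),\\
\sd(\Phi y,\Phi p+\eta_is\,\se_{\sigma(i)})&=|s|-\eta_i\sgn(s)\big(g_{\sigma(i)}(y)-g_{\sigma(i)}(p)\big).
\end{align*}
These are equal by \eqref{e:segment}. With $c_i:=g_{\sigma(i)}(p)-\eta_it_i(p)$ we obtain
\begin{equation}\label{e:local}
g_{\sigma(i)}(y)=\eta_it_i(y)+c_i\qquad\text{for all $i\in I$ and all $y\in S$ with }\sd(y,p)<r(p)/2 .
\end{equation}
Comparing with \eqref{e:segment}, we see that the data $(\sigma,\eta,c)$ are the same at all points of $A_2$ in this ball.

\medskip\noindent
\emph{Step 3: the data depend only on $x$.}
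For $p\in A_2$ put $\Theta(p):=(\sigma,\eta,c,x(\Phi p))$. The map $\omega\mapsto\Theta(p(\omega))$ is measurable. Indeed, resample $\xi_i$ to obtain a point $y$, and condition on the event that $y\in A$ and $0<\sd(y,p)<r(p)/2$. For a.e.\ $\omega$ this event has positive probability, and by \eqref{e:local} the number $M_{ji}$ is the conditional mean of $(g_j(y)-g_j(p))/(t_i(y)-t_i(p))$.

Consider a noise segment, with direction $w$, in which $A_2$ is dense. It is contained in $S$. Let $p\in A_2$ lie on it. As long as $|s|<r(p)/2$ and $p+sw$ is on the segment, \eqref{e:local} shows that every $g_j(p+sw)$ is affine in $s$, with slope $0$ or $\pm1$. Split the indices $(k,n)$ in \eqref{e:anchor} according to this slope. Then
\[
s\longmapsto x_k(\Phi(p+sw))
\]
is the minimum of at most three affine functions, with slopes in $\{0,\pm4\}$. It is also $1$-Lipschitz, since $\Phi$ is an isometry. Hence it is constant.

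Thus $\Theta$ takes the same value at all points of $A_2$ on the segment within distance less than $r(p)/2$ of $p$. So does $r$, because it is determined by $x(p)$ and $x(\Phi p)$. Since $A_2$ is dense in the segment, finitely many such steps join any two of its points there. So $\Theta$ is constant on the intersection of $A_2$ with the segment.

By \eqref{e:fubini}, $\Theta(p(\omega))$ is therefore almost surely unchanged when any one noise variable is resampled. Kolmogorov's zero--one law, applied conditionally on $x$, shows that it is a.e.\ equal to a function of $x$.

\medskip\noindent
\emph{Step 4: conclusion.}
In particular, $x(\Phi p)=T(x(p))$ a.e.\ for a measurable map $T:N\to N$. The same holds for $\Phi^{-1}$, so $T$ is an a.e.\ invertible measure-preserving map of $(N,\mu|_N)$. By uniqueness of disintegration, for a.e.\ $x\in N$ the map $\Phi$ sends the conditional measure of $X_G$ over $x$ to that of $X_H$ over $x':=T(x)$. Formula \eqref{e:local} with $y=p$ completes the proof.
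\end{proof}

\subsection{Recovering the graph}

\begin{theorem}\label{t:wild}
The spaces $X_G$ have all the properties in the second statement of Theorem~\ref{t:1}. In particular, $\cong_\Gr\ \le_B\ \cong_\cP$ for every wild pyramid $\cP$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:XG}, it remains to show that $X_G\cong X_H$ implies $G\cong H$. Take $x,x',\sigma$ as in Proposition~\ref{p:rigid}. In units of $\frac1{16}\Var\kappa_x>0$, formula \eqref{e:t} gives
\[
\Var(t_i\mid x)=
\begin{cases}
1&\text{if }i\in\N^2\text{ or }i\in[V]^2\setminus G,\\
2&\text{if }i\in V,\\
3&\text{if }i\in G,\\
16&\text{if }i\in\N .
\end{cases}
\]
The same holds for $H$ at $x'$. The smallest conditional variances in the two spaces agree, so the units agree. Hence $\sigma$ maps $V$ onto $V$ and $G$ onto $H$. For a vertex $v$ and an edge $e$, the conditional covariance of $t_v$ and $t_e$ is non-zero exactly when $v\in e$. Therefore $\sigma$ preserves incidence, and $\sigma|_V$ is an isomorphism from $G$ to $H$.
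\end{proof}

\section{The pyramid of the cube}

If $\oP_{X_\mu}\subset\oP_Q$, then by Lemma~\ref{l:basic}(c) each coordinate of $X_\mu$ almost surely lies in an interval of length $1$. Subtracting essential infima is a Borel operation on $\mu$ that preserves the isomorphism class. It is therefore enough to classify the spaces $X_\mu$ with $\mu$ in the closed set
\[
\sC:=\big\{\mu\in\sM:\ \mu([0,1]^\N)=1,\ \oP_{X_\mu}\subset\oP_Q\big\}.
\]
For $\mu\in\sC$, a domination $Q\to X_\mu$ is the same as a sequence $F\in\cB(Q)^\N$ with law $\mu$. Note that $\|f-g\|_2^2\le\|f-g\|_1\le\|f-g\|_2$ for $f,g\in\cB(X)$.

\subsection{Observables on the cube}

For $J\subset\N$, let $E_J$ be the conditional expectation on $Q$ given the coordinates in $J$. If $J$ is finite, then $E_J\cB(Q)$ is precompact by the Arzel\`a--Ascoli theorem.

\begin{theorem}[{Austin \cite[Theorem~1.1]{Aus16}}]\label{t:austin}
For every $\delta>0$ there is $p\in\N$ such that, for every $n$ and every $1$-Lipschitz function $f$ on $([0,1]^n,\ell_\infty)$, some set $J$ of at most $p$ coordinates satisfies $\|f-E_Jf\|_1<\delta$.
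\end{theorem}

\begin{lemma}\label{l:K}
There is a compact set $\cK\subset\cB(Q)^\N$ into which every $F\in\cB(Q)^\N$ can be moved by permuting the coordinates of $Q$. For each $\mu\in\sC$, the compact set $\cK_\mu$ of those $F\in\cK$ with law $\mu$ is non-empty.
\end{lemma}

\begin{proof}
By Theorem~\ref{t:austin} and Lemma~\ref{l:basic}(a), there are integers $p_m$ such that each $f\in\cB(Q)$ satisfies $\|f-E_Jf\|_2\le1/m$ for some $J$ with $|J|\le p_m$. The inequality persists when $J$ is enlarged. Put $N_m:=\sum_{l\le m}(lp_l+1)$ and
\[
\cK:=\big\{F\in\cB(Q)^\N:\ \|F_n-E_{\{1,\dots,N_m\}}F_n\|_2\le1/m\text{ for all }n\le m\big\}.
\]
This set is closed and each of its coordinate projections is totally bounded, so it is compact. Given $F$, enumerate $\N$ in stages. At stage $m$, list the index $m$ and the indices needed to approximate $F_1,\dots,F_m$ within $1/m$, omitting repetitions. This enumeration moves $F$ into $\cK$.

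If $\mu\in\sC$, Lemma~\ref{l:basic}(c) and truncation give elements of $\cB(Q)^\N$ whose laws tend to $\mu$. Move them into $\cK$ and take a cluster point.
\end{proof}

We use an $L^1$ version of the total influence familiar from the analysis of Boolean functions:
\[
\Inf_i(f):=\|f-E_{\N\setminus\{i\}}f\|_1,\qquad \Inf(f):=\sum_{i}\Inf_i(f).
\]
Each $\Inf_i$ is convex and continuous on $L^2(Q)$, hence weakly lower semicontinuous. So is $\Inf$ weakly lower semicontinuous.

\begin{lemma}\label{l:inf}
\leavevmode
\begin{enumerate}
\item $\Inf(f)\le1$ for $f\in\cB(Q)$.
\item If $f_n\rightharpoonup f$ in $\cB(Q)$, then $\Inf(f)\le\liminf_n\big(\Inf(f_n)-\|f_n-f\|_1\big)$.
\item For every $\theta>0$ there is $r(\theta)\in(0,1]$ such that $\|f-g\|_2^2\le\theta\|f-g\|_1$ whenever $f,g\in\cB(Q)$ and $\|f-g\|_1\le r(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A cylinder observable satisfies $\Inf_i(f)\le\|\partial_if\|_1$ and $\sum_i|\partial_if|\le1$ a.e. The general case follows by lower semicontinuity.

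(b) Let $J$ be finite. Integrating out the coordinates outside $J$ one at a time gives $\|g-E_Jg\|_1\le\sum_{i\notin J}\Inf_i(g)$ for every $g$. Hence
\[
\Inf(f_n)-\|f_n-f\|_1\ge\sum_{i\in J}\Inf_i(f_n)-\|f-E_Jf_n\|_1 .
\]
By precompactness, $E_Jf_n\to E_Jf$ in norm. So the lower limit of the left-hand side is at least $\sum_{i\in J}\Inf_i(f)-\|f-E_Jf\|_1$. Now let $J\uparrow\N$.

(c) By density it suffices to treat cylinder observables. Let $\mathsf N$ be the standard Gaussian distribution function. Composing $|f-g|$ with $\mathsf N$ in each coordinate gives a $2$-Lipschitz function $h$ on Euclidean $\R^n$, with values in $[0,1]$, whose law under $\gamma^{\otimes n}$ is that of $|f-g|$. Put $a:=\theta/4$ and $u:=\|h\|_1/a$. The $a/2$-neighbourhood of $\{h>2a\}$ lies in $\{h>a\}$, which has measure at most $u$. The Gaussian isoperimetric inequality \cite[Section~4.3]{Bog98} gives, for $0<u<1$,
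\[
\gamma^{\otimes n}(h>2a)\le\mathsf N\big(\mathsf N^{-1}(u)-a/2\big).
\]
The right-hand side is $o(u)$ as $u\to0$. Since $\|h\|_2^2\le2a\|h\|_1+\gamma^{\otimes n}(h>2a)$, the claim follows.
\end{proof}

\subsection{Canonical locally compact sets of observables}

Let $X=X_\mu$ with $\mu\in\sC$. For $f\in\cB(X)$ define
\[
\mathcal I_X(f):=\sup\{\Inf(f\circ F):F:Q\to X\text{ is a domination}\}=\sup_{F\in\cK_\mu}\Inf(f\circ F).
\]
The equality holds because $\Inf$ is invariant under permutations of the coordinates. Dominations exist by Lemma~\ref{l:K}, and they preserve norms and weak convergence. Hence all of Lemma~\ref{l:inf} holds on $\cB(X)$, with $\mathcal I_X$ in place of $\Inf$.

Fix a sequence $(\lambda_k)$ of positive integers in which every positive integer occurs infinitely often, and put $r_k:=r(1/(4\lambda_k))$. Starting from $H_0:=\{0\}$, we define sets $L_k\subset\cB(X)$ and closed subspaces $H_k\subset L^2(X)$ by induction. Writing $P_k$ for the orthogonal projection onto $H_k^\perp$, let
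\begin{align*}
\Psi_k(f)&:=\lambda_k\|P_{k-1}f\|_2^2-\mathcal I_X(f),\\
L_k&:=\big\{f\in\cB(X):\ \Psi_k(g)\le\Psi_k(f)+\tfrac12\|g-f\|_1\text{ for all }g\in\cB(X)\big\},\\
H_k&:=\overline{\operatorname{span}}\,(H_{k-1}\cup L_k).
\end{align*}
No choices depending on $X$ are involved, so isomorphisms preserve the sets $L_k=L_k(X)$.

\begin{proposition}\label{p:L}
\leavevmode
\begin{enumerate}
\item $L_k$ is non-empty and closed. Its subsets of $L^1$-diameter at most $r_k$ are precompact.
\item The closed linear span of $\bigcup_kL_k$ contains $\cB(X)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The function $\Psi_k$ is bounded and upper semicontinuous on the complete metric space $(\cB(X),\|\cdot\|_1)$. So $L_k$ is closed. By Ekeland's variational principle \cite{Eke74}, for every $f\in\cB(X)$ there is $f'\in L_k$ with
\begin{equation}\label{e:ekeland}
\tfrac12\|f-f'\|_1\le\Psi_k(f')-\Psi_k(f)\le\sup\Psi_k-\Psi_k(f).
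\end{equation}
Let $(f_n)\subset L_k$ have diameter at most $r_k$. Pass to a subsequence with $f_n\rightharpoonup f\in\cB(X)$. Then $\delta_n:=\|f_n-f\|_1\le r_k$. By weak convergence and Lemma~\ref{l:inf}(c),
\[
\lambda_k\|P_{k-1}f_n\|_2^2-\lambda_k\|P_{k-1}f\|_2^2=\lambda_k\|P_{k-1}(f_n-f)\|_2^2+o(1)\le\tfrac14\delta_n+o(1).
\]
Together with Lemma~\ref{l:inf}(b), this gives $\Psi_k(f_n)\le\Psi_k(f)-\frac34\delta_n+o(1)$. On the other hand, $f_n\in L_k$ implies $\Psi_k(f)\le\Psi_k(f_n)+\frac12\delta_n$. Hence $\delta_n\to0$.

(b) Fix a positive integer $\lambda$. The numbers
\[
m_k:=\sup_{f\in\cB(X)}\big(\lambda\|P_kf\|_2^2-\mathcal I_X(f)\big)\ge0
\]
decrease to a limit $m$. For each $k$ with $\lambda_k=\lambda$, choose $f_k\in\cB(X)$ with
\begin{equation}\label{e:almost}
\lambda\|P_kf_k\|_2^2-\mathcal I_X(f_k)\ge m-1/k .
\end{equation}
Then $\Psi_k(f_k)\ge m-1/k$, while $\sup\Psi_k=m_{k-1}$. Since $L_k\subset H_k$, \eqref{e:ekeland} yields
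\[
\|P_kf_k\|_2^2\le2(m_{k-1}-m+1/k)\longrightarrow0 .
\]
By \eqref{e:almost}, $m=0$. So $\lambda\lim_k\|P_kf\|_2^2\le\mathcal I_X(f)\le1$ for every $f\in\cB(X)$. As $\lambda$ is arbitrary, $P_kf\to0$.
\end{proof}

\paragraph{Measurability.}
We use the Arsenin--Kunugui theorem \cite[Theorem~35.46]{Kec95}: if $Y$ is standard Borel, $Z$ is Polish and $R\subset Y\times Z$ is Borel with $\sigma$-compact sections $R_y$, then the projection of $R$ to $Y$ is Borel and $R$ has a Borel uniformisation. Suppose in addition that the sections are non-empty. Applying the theorem within each basic open set of $Z$, we get \emph{dense selectors}, that is, Borel maps $z_n:Y\to Z$ such that $(z_n(y))_n$ is a dense sequence in $R_y$.

Choose a Borel map $(\mu,s)\mapsto\iota_\mu(s)\in[0,1]^\N$ with $(\iota_\mu)_\#\mathsf{Leb}=\mu$; quantile functions provide one after a Borel identification of $[0,1]^\N$ with $[0,1]$. Through $\iota_\mu$, we regard $L^2(\mu)$ as a subspace of $\mathcal H:=L^2(0,1)$.

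\begin{lemma}\label{l:borel}
The families $\cB(X_\mu)\subset\mathcal H$ and $L_k(X_\mu)\subset\mathcal H$, indexed by $\mu\in\sC$, have dense selectors.
\end{lemma}

\begin{proof}
Let $(\phi_n)$ be uniformly dense among the $[0,1]$-valued cylinder observables on $[0,1]^\N$. The maps $\mu\mapsto\phi_n\circ\iota_\mu$ are dense selectors for $\cB(X_\mu)$. In particular, $\{(\mu,f):f\in\cB(X_\mu)\}$ is Borel.

The relation $F\in\cK_\mu$ is closed with compact sections, so it has dense selectors $F^l(\mu)$. For $f\in\cB(X_\mu)$ and $F\in\cK_\mu$ we have $\|f\circ F-\phi_n\circ F\|_2=\|f-\phi_n\|_{L^2(\mu)}$. Thus $f\circ F$ is Borel in $(\mu,f,F)$ and continuous in $F\in\cK_\mu$. As $\Inf$ is lower semicontinuous,
\[
\mathcal I_{X_\mu}(f)=\sup_l\Inf(f\circ F^l(\mu)),
\]
which is Borel in $(\mu,f)$.

Suppose that $L_1,\dots,L_{k-1}$ have dense selectors. Then $\|P_{k-1}f\|_2$ is the infimum of the distances from $f$ to their rational linear combinations, so $\Psi_k$ is Borel in $(\mu,f)$. An element $f\in\cB(X_\mu)$ lies outside $L_k$ exactly when some $g\in\cB(X_\mu)$ satisfies
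\[
\mathcal I_{X_\mu}(g)+\tfrac12\|g-f\|_1-\lambda_k\|P_{k-1}g\|_2^2<-\Psi_k(f).
\]
The set of such $g$ is the union, over rationals $q,q'$ with $q-\lambda_kq'<-\Psi_k(f)$, of
\[
\big\{g\in\cB(X_\mu):\mathcal I_{X_\mu}(g)+\tfrac12\|g-f\|_1\le q\big\}\cap\big\{\|P_{k-1}g\|_2^2>q'\big\}.
\]
Each of these is a weakly open subset of a weakly compact set. Give the unit ball of $\mathcal H$ the weak topology, which is compact, metrisable and has the usual Borel sets. The set of such $g$ is then $\sigma$-compact. By the Arsenin--Kunugui theorem, $\{(\mu,f):f\in L_k(X_\mu)\}$ is Borel. Its sections are non-empty and $\sigma$-compact in norm by Proposition~\ref{p:L}(a), so they have dense selectors.
\end{proof}

\subsection{Reduction to graphs}

A \emph{Polish metric structure} is a complete separable metric space of diameter at most $1$ with countably many real-valued predicates. The signature prescribes the arity, a bound and a modulus of uniform continuity for each predicate. A structure is coded by the values of its metric and predicates along a dense sequence in which every term is repeated infinitely often. Isomorphisms are bijective isometries preserving the predicates.

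\begin{theorem}[{Malicki \cite[Theorem~4.6]{Mal24}}]\label{t:malicki}
On an isomorphism-invariant Borel set of codes of locally compact Polish metric structures in a fixed countable signature, isomorphism is Borel reducible to $\cong_\Gr$.
\end{theorem}

\begin{theorem}\label{t:cube}
Isomorphism of the emm-spaces $X$ with $\oP_X\subset\oP_Q$ is Borel reducible to $\cong_\Gr$. Consequently, $\cong_\cP\ \sim_B\ \cong_\Gr$ for every wild pyramid $\cP\subset\oP_Q$.
\end{theorem}

\begin{proof}
For $X=X_\mu$ with $\mu\in\sC$, let $\mathbb L(X)$ be the disjoint union of the sets $L_k(X)$. We use the distance $\min\{1,\|f-g\|_1/r_k\}$ on $L_k$, and distance $1$ between different pieces. For all indices $k_1,\dots,k_n$ and rationals $a_1,\dots,a_n$, introduce the predicates
\[
1,\qquad\int f_1\cdots f_n\,d\mu,\qquad\dist_{L^1}\Big(\sum_{i=1}^na_if_i,\ \cB(X)\Big)
\]
on $L_{k_1}\times\dots\times L_{k_n}$, extended by zero. They are bounded and Lipschitz, with constants independent of $X$. By Lemma~\ref{l:borel}, a code for $\mathbb L(X_\mu)$ is a Borel function of $\mu$. By Proposition~\ref{p:L}(a), all balls of radius less than $1/2$ in $\mathbb L(X)$ are totally bounded. This property defines an invariant Borel set of codes of locally compact structures.

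If $X\cong Y$, then $\mathbb L(X)\cong\mathbb L(Y)$ because the construction is canonical. Conversely, an isomorphism $\mathbb L(X)\to\mathbb L(Y)$ maps each $L_k(X)$ onto $L_k(Y)$ and preserves mixed moments, hence joint laws. It extends to a linear isometry $U$ between the closed spans, which also preserves joint laws. By Proposition~\ref{p:L}(b) and the third family of predicates, $U\cB(X)=\cB(Y)$. For a dense sequence $(b_n)$ in $\cB(X)$, Lemma~\ref{l:basic}(b) gives
\[
X\cong[(b_n)]=[(Ub_n)]\cong Y .
\]
Theorem~\ref{t:malicki} now proves the first assertion. The second follows from it and Theorem~\ref{t:wild}.
\end{proof}

\section{The pyramid of the Wiener space}

\subsection{Gaussian representatives}

For $h\in\ell^2$, the random variable $W(h):=\sum_ih_ix_i$ on $\Gamma^\infty$ is centred Gaussian with variance $|h|^2$, and it is $|h|$-Lipschitz on a set of full measure. Let $\Sigma=-\Sigma$ be a non-empty closed subset of the unit sphere of a separable real Hilbert space, which we embed in $\ell^2$. For a dense sequence $(h_n)$ in $\Sigma$, set
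\[
\Gamma_\Sigma:=[(W(h_n))_n].
\]
This space depends only on the Gram matrix of $(h_n)$. By Lemma~\ref{l:basic}(b), its isomorphism class does not depend on the dense sequence, and $\Gamma_\Sigma\prec\Gamma^\infty$.

\begin{lemma}\label{l:gauss}
\leavevmode
\begin{enumerate}
\item If $\Sigma$ contains the unit sphere of an infinite-dimensional closed subspace, then $\Gamma_\Sigma$ represents $\oP_{\Gamma^\infty}$.
\item $\Gamma_\Sigma\cong\Gamma_{\Sigma'}$ if and only if some bijection $\Sigma\to\Sigma'$ preserves inner products.
\end{enumerate}
\end{lemma}

\begin{proof}
By closedness, $W(h)\in\Lip_1(\Gamma_\Sigma)$ for all $h\in\Sigma$.

(a) Let $(u_i)$ be an orthonormal basis of the subspace. Apply the last observation to a countable dense set of unit vectors that are finite combinations of the $u_i$. This shows that $(W(u_i))_i$ is a domination $\Gamma_\Sigma\to\Gamma^\infty$.

(b) The condition is clearly sufficient. For necessity, it is enough to show that every $f\in\Lip_1(\Gamma_\Sigma)$ with mean $0$ and variance $1$ equals $W(h)$ for some $h\in\Sigma$, since isomorphisms preserve this set of functions and its inner products.

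By truncation, Lemma~\ref{l:basic}(a) and mollification, $f$ is an $L^2$-limit of smooth bounded cylinder observables $g=\phi(W(h_1),\dots,W(h_n))$. As $\sum_i|\partial_i\phi|\le1$ and $\Sigma$ is symmetric, the gradient $\nabla g=\sum_i\partial_i\phi\,h_i$ takes values in the convex hull of $\Sigma$. The components $g^{(k)}$ of the Hermite expansion satisfy (see \cite{Bog98})
\[
g^{(1)}=W(\mathbb E\nabla g),\qquad\sum_{k\ge1}k\|g^{(k)}\|_2^2=\mathbb E|\nabla g|^2\le1 .
\]
In the limit, $\sum_kk\|f^{(k)}\|_2^2\le1$, and $f^{(1)}=W(h)$ with $h$ in the closed convex hull of $\Sigma$. Since $f$ has mean $0$ and variance $1$, we get $f=W(h)$ and $|h|=1$. Then $\sup_{h'\in\Sigma}\langle h,h'\rangle=1$, so $h\in\Sigma$.
\end{proof}

\subsection{Encoding arbitrary emm-spaces}\label{ss:coding}

A \emph{system} $\mathbf C=(K;C_1,\dots,C_4)$ consists of a separable real Hilbert space $K$ and four closed convex subsets, each with more than one point, whose union spans a dense subspace. Two systems are \emph{equivalent} if a surjective linear isometry maps each $C_i$ onto $C_i'$.

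Let $e_1,\dots,e_4$ be the standard basis of $\R^4$. Fix a second basis $\tau_1,\dots,\tau_4$ of unit vectors, none on a coordinate axis, whose six pairwise inner products are positive and distinct. In $K\oplus\R^4\oplus\ell^2$, let $\Sigma(\mathbf C)$ be the closure of
\[
\Big\{\pm\frac{f+e_i}{|f+e_i|}:\ f\in C_i,\ 1\le i\le4\Big\}\cup\{\pm\tau_1,\dots,\pm\tau_4\}\cup\{h\in\ell^2:|h|=1\}.
\]
By Lemma~\ref{l:gauss}(a), $\Gamma_{\Sigma(\mathbf C)}$ represents $\oP_{\Gamma^\infty}$.

\begin{lemma}\label{l:system}
$\Gamma_{\Sigma(\mathbf C)}\cong\Gamma_{\Sigma(\mathbf C')}$ if and only if $\mathbf C$ and $\mathbf C'$ are equivalent.
\end{lemma}

\begin{proof}
We use Lemma~\ref{l:gauss}(b). An equivalence induces a bijection $\Sigma(\mathbf C)\to\Sigma(\mathbf C')$ preserving inner products. Conversely, such a bijection extends to a linear isometry $U$ between the closed spans.

The isolated points of $\Sigma(\mathbf C)$ are exactly the $\pm\tau_j$. Indeed, every other point has its $\R^4$-component on a coordinate axis, and lies in a connected subset with more than one point. Hence $U$ permutes the $\pm\tau_j$. Since the inner products are positive and distinct, after replacing $U$ by $-U$ if necessary we have $U\tau_j=\tau_j$ for all $j$. So $U$ is the identity on $\R^4$.

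As $C_i$ is closed, the non-isolated points of $\Sigma(\mathbf C)$ with positive $e_i$-component are exactly the vectors $(f+e_i)/|f+e_i|$ with $f\in C_i$. Dividing by that component and subtracting $e_i$, we get $U(C_i)=C_i'$. Consequently $U(K)=K'$.
\end{proof}

\begin{theorem}[Kechris--Sofronidis \cite{KS01}]\label{t:KS}
Mutual absolute continuity of Borel probability measures on $[0,1]$ is not Borel reducible to isomorphism of countable structures.
\end{theorem}

\begin{theorem}\label{t:gauss}
Let $\cP=\oP_{\Gamma^\infty}$. Then $\cong_\sM$ reduces continuously to $\cong_\cP$, and $\cong_\cP$ is not Borel reducible to $\cong_\Gr$.
\end{theorem}

\begin{proof}
To $\mu\in\sM$ we attach the system with $K=C_4=L^2(\mu)$ and
\[
C_1=\{\text{non-negative constants}\},\qquad C_2=\{f\ge0\},\qquad C_3=\Lip_1(X_\mu)\cap L^2(\mu).
\]
Isomorphic spaces give equivalent systems. Conversely, let $U$ be an equivalence between the systems of $\mu$ and $\mu'$. It is a linear order isomorphism with $U1=1$, and it preserves integrals. So it commutes with all expressions built from affine maps, maxima and minima. By the lattice form of the Stone--Weierstrass theorem, it preserves joint laws of bounded functions. Taking a dense sequence $(b_n)$ of bounded functions in $C_3$, Lemma~\ref{l:basic}(b) gives $X_\mu\cong[(b_n)]=[(Ub_n)]\cong X_{\mu'}$.

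Next, let $\nu$ be a probability measure on $[0,1]$, and let $M_\nu$ be multiplication by the identity function on $L^2(\nu)$. We attach to $\nu$ the system with $K=L^2(\nu)\oplus L^2(\nu)$ whose four sets are the two summands, the diagonal and the graph of $M_\nu$. A linear isometry preserving the first three has the form $U_0\oplus U_0$. So the systems of $\nu$ and $\nu'$ are equivalent exactly when $M_\nu$ and $M_{\nu'}$ are orthogonally conjugate. By the spectral theorem, this means that $\nu$ and $\nu'$ are mutually absolutely continuous.

In both constructions, each $C_i$ has a dense sequence given by bounded continuous functions, or pairs of them, that do not depend on the measure. These yield a dense sequence in $\Sigma(\mathbf C)$ whose Gram matrix depends continuously on the measure. The corresponding Gaussian law in $\sM(\cP)$ then depends continuously on it as well. By Lemma~\ref{l:system}, both $\cong_\sM$ and mutual absolute continuity reduce continuously to $\cong_\cP$. Theorem~\ref{t:KS} gives the last assertion.
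\end{proof}

\end{document}
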